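\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Lall}{\mathcal{L}_p}
\newcommand{\Lb}{\mathcal{L}_p^{\mathrm{b}}}
\newcommand{\Ls}{\mathcal{L}_p^{\mathrm{s}}}

\title{\textbf{Tests for Forecast Instability without Weak Dependence: Minimax Rates for Linear Errors and Finite-Sample Size Control for Gaussian Errors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Casini (2018) tests for forecast instability by comparing average losses on adjacent blocks, in a framework meant to dispense with weak-dependence conditions. We ask how far this aim can be achieved. The loss is quadratic, and the $T$ observed forecast errors equal a deterministic volatility times a stationary sequence. The expected loss lies in a known $\kappa$-H\"older class under the null and has one interior jump under the alternative. For linear processes with bounded spectral density and i.i.d.\ innovations with bounded $p$th moment, $p>2$, we prove that the smallest jump detectable at a fixed level below $1/5$ is of order
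\[
\max\bigl\{(\log T/T)^{\kappa/(2\kappa+1)},\ T^{-(1-2/p)\kappa/(\kappa+1)}\bigr\}.
\]
In the Lipschitz case the classical rate therefore survives if and only if $p\ge6$. The lower bound covers all tests, and it holds even if the errors themselves have bounded moments of every order. Size can be controlled over all square-summable filters at the same rate, provided that power is required only for absolutely summable ones. We also prove an exponential inequality for self-normalized stationary Gaussian sequences with arbitrary spectral measure. It yields maximum-type tests whose level is valid in finite samples under any stationary Gaussian dependence.
\end{abstract}

\section{Introduction}

Predictive relations in economics often work for some years and then break down [cf.\ Stock and Watson (1996) and Giacomini and Rossi (2009)]. A test for such a breakdown must separate it from two other sources of movement in realized losses, namely gradual changes in volatility and serial dependence. Casini (2018) deals with the first by treating the expected loss as a H\"older path on a fixed time span and scanning adjacent blocks for a jump. For Lipschitz paths his blocks hold nearly $T^{2/3}$ observations, which gives a resolution close to $T^{-1/3}$. For the second he assumes slightly more than four moments of the losses and studentizes by a block estimator of the long-run variance. He presents the absence of mixing and ergodicity conditions as an advantage of the framework (see his Remark 2.2). The limit theory, however, is derived for Brownian errors, and the variance estimators are analyzed through invariance principles for weakly dependent sequences. It remains open whether this resolution can be attained when the errors are serially dependent and no weak-dependence condition is imposed.

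This paper settles the question for linear processes. Our main result is a lower bound. If the innovations have a bounded $p$th moment, $2<p<6$, then no test that keeps its level over all filters with bounded gain can reliably detect a jump smaller than a constant times $T^{-1/2+1/p}$ in a Lipschitz path. With four moments the limit is $T^{-1/4}$. The bound applies even though the errors are independent and Gaussian under the alternative, and have bounded moments of every order under the null. We prove a matching upper bound for every H\"older exponent $\kappa\in(0,1]$. The critical number of moments is $4+2/\kappa$.

The mechanism is as follows. A sample of size $T$ may contain one innovation of size $T^{1/p}$. With an absolutely summable filter this innovation shows up as an outlier. A filter that only has bounded gain can instead spread its energy $T^{2/p}$ over many periods, in a pattern that looks like additional Gaussian noise switched on at one date. A jump of size $d$ that fades as quickly as the H\"older condition allows adds energy of order $Td^{1+1/\kappa}$. Equating the two energies gives the new rate.

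Gaussian innovations cannot produce this effect, and for Gaussian sequences we obtain more than a rate. We show that every centered stationary Gaussian sequence satisfies
\[
\E\exp\Bigl(uX_t-\frac{u^2}{2m}\sum_{s=1}^mX_s^2\Bigr)\le1,\qquad 1\le t\le m,\quad u\in\mathbb R .
\]
No condition is placed on the spectral measure, so the sample variance need not be consistent. If the losses are Gaussian with constant mean, it follows that Casini's studentized maximum is valid under any stationary dependence once its critical value is raised by a vanishing amount. If the losses are squares of Gaussian errors, an example shows that the same statistic can reject a true null with probability tending to one. In that case the inequality suggests a different studentization, which has the correct level in every sample.

The closest earlier result is due to Bibinger, Jirak and Vetter (2017), who found the boundary $(\log T/T)^{\kappa/(2\kappa+1)}$ for volatility jumps with Brownian errors. Wu and Zhao (2007) and Casini and Perron (2024) study related maximum statistics under short-range dependence. For hypotheses about regression coefficients, unrestricted autocorrelation is known to defeat the usual robust tests [cf.\ Preinerstorfer and P\"otscher (2016)]. Two ideas in our lower bound come from elsewhere. Bickel and B\"uhlmann (1997) showed that limits of moving averages can contain a Gaussian part and a Poisson part, which makes linearity hard to test. Wang, Brown, Cai and Levine (2008) used moment matching to hide a change of variance in a bounded mean. We add a construction in which a single impulse response imitates the jump while its Fourier transform stays of the smallest possible order, and this determines the rate. The Gaussian inequality has the form that de la Pe\~na, Klass and Lai (2004) take as the starting point for self-normalized bounds, and we use their method of mixtures. We are not aware of an earlier proof of it for arbitrary stationary Gaussian sequences.

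Section \ref{sec:env} describes the model, the hypotheses and the statistics. Section \ref{sec:lin} gives the detection boundary for linear errors, and Section \ref{sec:gauss} treats Gaussian dependence. Section \ref{sec:con} concludes. All proofs are in the Appendix.

\section{The Statistical Environment}\label{sec:env}

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letter $Z$, with or without indices, denotes a standard normal variable. For a sequence $a$ we put $\widehat a(\omega)=\sum_ja_je^{\mathrm{i}j\omega}$.

\subsection{The Forecasting Problem}

The out-of-sample period is $[0,1]$ and the sampling interval is $1/T$. We observe the normalized forecast errors
\begin{equation}\label{eq:model}
e_k=\sigma_k\xi_k,\qquad \sigma_k^2=\Gamma(k/T),\qquad k=1,\dots,T,
\end{equation}
where $\Gamma$ is nonrandom and $\xi$ is strictly stationary with mean zero and variance one. The loss is $L_k=e_k^2$, so that $\Gamma$ is the path of expected losses. For i.i.d.\ normal $\xi$, this is the discretized model of Casini (2018) with known forecasting coefficients and no drift.

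Fix $p>2$, $M>\|Z\|_p$ and $\Lambda_0\ge4$.

\begin{defn}
The class $\Lall$ consists of the processes
\[
\xi_k=\sum_{j\ge0}a_j\varepsilon_{k-j},\qquad\sum_{j\ge0}a_j^2=1,
\]
where the $\varepsilon_j$ are i.i.d.\ with mean zero, variance one and $\|\varepsilon_0\|_p\le M$. The subclass $\Lb$ (bounded spectral density) is defined by $\operatorname*{ess\,sup}_\omega|\widehat a(\omega)|^2\le\Lambda_0$. The subclass $\Ls$ (summable filter) is defined by $(\sum_j|a_j|)^2\le\Lambda_0$.
\end{defn}

Thus $\Ls\subset\Lb\subset\Lall$, and $\Ls$ is the usual weakly dependent class. Our statements are uniform over these classes, so a least favorable process may depend on $T$.

\subsection{The Hypotheses of Interest}

Fix $\kappa\in(0,1]$, $K>0$ and $0<\sigma_-<1<\sigma_+$. All paths $\Gamma$ take values in $[\sigma_-^2,\sigma_+^2]$. The null class $\mathcal H_0$ contains the paths with
\begin{equation}\label{eq:holder}
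|\Gamma(s)-\Gamma(t)|\le K|s-t|^\kappa,\qquad s,t\in[0,1].
\end{equation}
The alternative class $\mathcal H_1(d)$ contains the paths $\Gamma^c(t)+\Delta\mathbf 1\{t>t_0\}$, where $\Gamma^c$ satisfies \eqref{eq:holder}, $|\Delta|\ge d$ and $t_0\in[0.1,0.9]$. These are the hypotheses of Section 5.1 in Casini (2018), with a fixed H\"older constant and one interior break.

A test is a measurable function $\varphi(e_1,\dots,e_T)$ with values in $[0,1]$. It may use the signs of the errors and all the constants fixed above. Its size over a class is the supremum of $\E_{\Gamma,\xi}\varphi$, and its power over a class is the infimum.

\subsection{The Test Statistics}

For a block length $n$, let $m=\lfloor T/n\rfloor$ and $I_b=\{(b-1)n+1,\dots,bn\}$. Define
\[
B_b=\frac1n\sum_{k\in I_b}L_k,\qquad D_b=B_{b+1}-B_b,\qquad
D_{\max}=\max_{b<m}|D_b|,\qquad\widehat\nu^2=\frac1{m-1}\sum_{b<m}D_b^2 .
\]
Up to a deterministic factor, $D_{\max}/\widehat\nu$ is Casini's statistic $\mathrm Q_{\max,h}$ for the fixed scheme, studentized by his estimator $\widehat\nu_{3,h}$. We also use the largest averaged periodogram,
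\[
F=\max_{0\le l<n}\frac1m\sum_{b=1}^m|S_b(\omega_l)|^2,\qquad
S_b(\omega)=n^{-1/2}\sum_{k\in I_b}e_k\,e^{\mathrm{i}k\omega},\qquad\omega_l=\frac{2\pi l}n .
\]

\section{The Detection Boundary for Linear Errors}\label{sec:lin}

Let
\begin{equation}\label{eq:rate}
d_T=\max\Bigl\{\Bigl(\frac{\log T}T\Bigr)^{\kappa/(2\kappa+1)},\ T^{-(1-2/p)\kappa/(\kappa+1)}\Bigr\}.
\end{equation}
For large $T$, the second term is the larger one exactly when $p<4+2/\kappa$.

\subsection{The Lower Bound}

\begin{thm}\label{thm:lower}
There is $c>0$ such that every sequence of tests $\varphi_T$ satisfies
\[
\inf_{\Gamma\in\mathcal H_1(cd_T)}\E_{\Gamma,\xi^0}\varphi_T\ \le\ 4\sup_{\Gamma\in\mathcal H_0,\ \xi\in\Lb}\E_{\Gamma,\xi}\varphi_T+o(1),
\]
where $\xi^0$ is i.i.d.\ standard normal. The inequality remains true if the supremum is restricted to constant $\Gamma$ and to moving averages of finite order with $\E|\xi_0|^r\le C_r$ for all $r\ge3$, where $C_r$ depends only on $r$.
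\end{thm}

For example, a 5\% test has asymptotic power of at most 20\% against some jump of size at least $cd_T$ in independent Gaussian errors.

\begin{rem}\label{rem:moments}
Moment conditions on the losses cannot replace weak dependence. Since $p$ may be taken close to $2$, bounds on all moments of the errors and on their spectral density do not guarantee any polynomial rate. The situation is different on $\Ls$. There $\max_j|a_j|\ge\Lambda_0^{-1/2}$, and the conditional Jensen inequality gives $\|\varepsilon_0\|_r\le\Lambda_0^{1/2}\|\xi_0\|_r$. Moments of the losses then pass to the innovations.
\end{rem}

\begin{rem}
The obstruction is not a large long-run variance. For $p\ge4$ and $\xi\in\Lb$,
\[
\mathrm{Cov}(\xi_0^2,\xi_j^2)=2\,\mathrm{Cov}(\xi_0,\xi_j)^2+(\E\varepsilon_0^4-3)\sum_ia_i^2a_{i+j}^2 ,
\]
so the absolute sum of these covariances is at most $2\Lambda_0+M^4+3$. The classical rate nevertheless fails for $4\le p<4+2/\kappa$.
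\end{rem}

\subsection{Tests that Attain the Bound}

\begin{thm}\label{thm:upper}
Let $n=\lceil Td_T^{1/\kappa}\rceil$ and $\alpha\in(0,1)$. There are constants $A$, $A_0$ and $C$ such that the following hold for all large $T$.

(i) The test $\mathbf 1\{D_{\max}>Ad_T\}$ has size at most $\alpha$ over $\mathcal H_0\times\Lb$ and power at least $1-\alpha$ over $\mathcal H_1(Cd_T)\times\Lb$.

(ii) The test $\mathbf 1\{D_{\max}>Ad_T,\ F\le A_0\}$ has size at most $\alpha$ over $\mathcal H_0\times\Lall$ and power at least $1-\alpha$ over $\mathcal H_1(Cd_T)\times\Ls$.
\end{thm}

Since $4\alpha<1-\alpha$ for $\alpha<1/5$, the two theorems determine the boundary up to constants.

\begin{cor}
Fix $\alpha\in(0,1/5)$. In both settings of Theorem \ref{thm:upper}, the infimum of the $d$ for which some test has size at most $\alpha$ and power at least $1-\alpha$ against $\mathcal H_1(d)$ is of exact order $d_T$.
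\end{cor}

The maximum of adjacent block differences is thus rate-optimal for every $p>2$, but its calibration has to change. For $p<4+2/\kappa$ the blocks in Theorem \ref{thm:upper} have length of order $T^{(\kappa+2/p)/(\kappa+1)}$, which is longer than Casini's conditions allow. The critical value is then set by the largest innovation, and it exceeds the standard deviation of $D_b$ on $\Lb$ by a power of $T$ when $p\ge4$.

\section{Finite-Sample Size Control under Gaussian Dependence}\label{sec:gauss}

The tests of Theorem \ref{thm:upper} need a large sample, and their constants are not explicit. Under Gaussianity we can control size explicitly, for every sample size and every spectral measure.

\subsection{An Exponential Inequality}

\begin{thm}\label{thm:ineq}
Let $X_1,\dots,X_m$ be a segment of a centered stationary Gaussian sequence, and let $V=m^{-1}\sum_{s=1}^mX_s^2$. For all $1\le t\le m$, $u\in\mathbb R$ and $z\ge1$,
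\begin{align}
\E\exp\bigl(uX_t-u^2V/2\bigr)&\le1,\label{eq:exp}\\
\P\bigl(|X_t|>z\sqrt V\bigr)&\le20\,z\,e^{-z^2/2}.\label{eq:tail}
\end{align}
\end{thm}

\subsection{Gaussian Losses}

We first replace \eqref{eq:model} by the Gaussian model for the losses that is commonly used to study autocorrelation-robust tests.

\begin{cor}\label{cor:gl}
Let $L_k=\Gamma(k/T)+\eta_k$, where $\eta$ is any centered stationary Gaussian sequence, and let $m\ge2$.

(i) If $\Gamma\in\mathcal H_0$ and $z\ge1$, then
\[
\P\bigl(D_{\max}>z\widehat\nu+(z+1)K(n/T)^\kappa\bigr)\le20\,m\,z\,e^{-z^2/2}.
\]

(ii) Let $\Gamma$ be constant, $\epsilon>0$ and $m\to\infty$. Then $\P(D_{\max}>(\sqrt{2\log m}+\epsilon)\widehat\nu)\to0$ uniformly in $\eta$. For nondegenerate i.i.d.\ $\eta$, $\P(D_{\max}>(\sqrt{2\log m}-\epsilon)\widehat\nu)\to1$.
\end{cor}

The worst-case critical value therefore differs from the one for independent losses by $o(1)$. This does not show that the Gumbel critical value itself is uniformly valid, because that would require precision $o(1/\sqrt{\log m})$.

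\subsection{Quadratic Loss with Gaussian Errors}

We return to \eqref{eq:model}. The next example shows that Corollary \ref{cor:gl} does not extend to squared Gaussian errors, even when all autocorrelations are at most $n^{-1/2}$.

\begin{prop}\label{prop:ex}
Let $\Gamma\equiv1$ and
\[
\xi_k=(1-n^{-1/2})^{1/2}Z_k+n^{-3/4}\sum_{j=0}^{n-1}\widetilde Z_{k-j},
\]
where all $Z_k$ and $\widetilde Z_k$ are independent. If $m\to\infty$ and $z_m=o(\log m)$, then $\P(D_{\max}>z_m\widehat\nu)\to1$.
\end{prop}

The remedy is to studentize a block by its cross-products with its own shifts. Let $\mathbf e_i=(e_{i+1},\dots,e_{i+n})'$. For $n\le s\le T-2n$, define
\[
N_s=|\mathbf e_s|^2-\frac1{2n+1}\sum_{|i-s|\le n}|\mathbf e_i|^2,\qquad
W_s=\frac1{2n+1}\sum_{|i-s|\le n}(\mathbf e_s'\mathbf e_i)^2,\qquad
E_s=\sum_{k=s-n+1}^{s+2n}e_k^2 .
\]
Thus $N_s$ is the excess of the loss on one block over a local average. With $\delta=K(3n/T)^\kappa/\sigma_-^2$ and a nonrandom $\theta>0$, we reject when
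\begin{equation}\label{eq:test}
\max_{s}\Bigl\{\theta(N_s-\delta E_s)-\theta^2\bigl(\sqrt{W_s}+\delta E_s\bigr)^2\Bigr\}\ge2\log(T/\alpha).
\end{equation}

\begin{thm}\label{thm:gq}
Let $\alpha\in(0,1)$.

(i) For all $T\ge3n$ and $\theta>0$, the test \eqref{eq:test} has size at most $\alpha$ over $\Gamma\in\mathcal H_0$ and all stationary Gaussian $\xi$.

(ii) Let $n=\lceil T^{2\kappa/(2\kappa+1)}\rceil$, $\theta=(\log(T/\alpha)/n)^{1/2}$ and $\beta\in(0,1)$. There are $C$ and $T_0$, not depending on $\alpha$, with the following property. For $T\ge T_0$ and
\[
d\ge C\sqrt{\log(T/\alpha)}\;T^{-\kappa/(2\kappa+1)},
\]
the test has power at least $1-\beta$ over $\Gamma\in\mathcal H_1(d)$ and all stationary Gaussian $\xi$ whose covariance matrices have operator norm at most $\Lambda_0$.
\end{thm}

For fixed $\alpha$, the jump size in part (ii) is within a factor of order $(\log T)^{1/(4\kappa+2)}$ of the boundary for independent Gaussian errors.

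\section{Conclusions}\label{sec:con}

For linear errors, weak dependence can be dropped without losing the classical detection rate if and only if the innovations have at least $4+2/\kappa$ bounded moments. Below that threshold the loss is polynomial and is given by \eqref{eq:rate}. Moment conditions on the observed losses do not prevent it. For Gaussian errors, size can be controlled in finite samples with no restriction on the spectrum. Our upper bounds take the H\"older class as known and do not account for estimation error in the forecasting coefficients.

\begin{thebibliography}{99}\small
\bibitem{a1} von Bahr, B. and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Annals of Mathematical Statistics} 36.
\bibitem{a2} Bibinger, M., M. Jirak and M. Vetter (2017). Nonparametric change-point analysis of volatility. \emph{Annals of Statistics} 45.
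\bibitem{a3} Bickel, P. J. and P. B\"uhlmann (1997). Closure of linear processes. \emph{Journal of Theoretical Probability} 10.
\bibitem{a4} Casini, A. (2018). Tests for forecast instability and forecast failure under a continuous record asymptotic framework. arXiv:1803.10883.
\bibitem{a5} Casini, A. and P. Perron (2024). Change-point analysis of time series with evolutionary spectra. \emph{Journal of Econometrics} 242.
\bibitem{a6} de la Pe\~na, V. H., M. J. Klass and T. L. Lai (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Annals of Probability} 32.
\bibitem{a7} de la Pe\~na, V. H. and S. J. Montgomery-Smith (1995). Decoupling inequalities for the tail probabilities of multivariate $U$-statistics. \emph{Annals of Probability} 23.
\bibitem{a8} Duncan, T. E. (1970). On the calculation of mutual information. \emph{SIAM Journal on Applied Mathematics} 19.
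\bibitem{a9} Giacomini, R. and B. Rossi (2009). Detecting and predicting forecast breakdowns. \emph{Review of Economic Studies} 76.
\bibitem{a10} Nagaev, S. V. (1979). Large deviations of sums of independent random variables. \emph{Annals of Probability} 7.
\bibitem{a11} Petrov, V. V. (1995). \emph{Limit Theorems of Probability Theory}. Oxford University Press.
\bibitem{a12} Preinerstorfer, D. and B. M. P\"otscher (2016). On size and power of heteroskedasticity and autocorrelation robust tests. \emph{Econometric Theory} 32.
\bibitem{a13} Stock, J. H. and M. W. Watson (1996). Evidence on structural instability in macroeconomic time series relations. \emph{Journal of Business and Economic Statistics} 14.
\bibitem{a14} Wang, L., L. D. Brown, T. T. Cai and M. Levine (2008). Effect of mean on variance function estimation in nonparametric regression. \emph{Annals of Statistics} 36.
\bibitem{a15} Wu, W. B. and Z. Zhao (2007). Inference of trends in time series. \emph{Journal of the Royal Statistical Society B} 69.
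\end{thebibliography}

\appendix
\section{Mathematical Proofs}

\subsection{Additional Notation and Standard Results}

The constants $c$ and $C$ may change from line to line. They do not depend on $T$, $\Gamma$ or $\xi$. We write $\|\cdot\|_F$ for the Frobenius norm. In (R1)--(R3) the $Y_j$ are independent and centered, and $v=\sum_j\E Y_j^2$.

\begin{itemize}
\item[(R1)] For $r>2$, $\P(|\sum Y_j|>x)\le C_rx^{-r}\sum\E|Y_j|^r+2e^{-c_rx^2/v}$ [Nagaev (1979)]. For $1\le r\le2$ the first term alone is a bound [von Bahr and Esseen (1965)].
\item[(R2)] For $r\ge2$, $\E|\sum Y_j|^r\le C_r(v^{r/2}+\sum\E|Y_j|^r)$ (Rosenthal's inequality).
\item[(R3)] For $2<r\le3$, the distribution function of $v^{-1/2}\sum Y_j$ is uniformly within $Cv^{-r/2}\sum\E|Y_j|^r$ of the standard normal one [cf.\ Petrov (1995)].
\item[(R4)] Martingale differences satisfy $\|\sum Y_j\|_p^2\le C_p\sum\|Y_j\|_p^2$ for $p\ge2$, by the inequalities of Burkholder and Minkowski.
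\item[(R5)] Let $\widetilde\varepsilon$ be an independent copy of a finite sequence $\varepsilon$ of independent variables, and let $Q$ be symmetric. Then $\P(|\sum_{i\ne j}Q_{ij}\varepsilon_i\varepsilon_j|>x)\le C\,\P(C|\sum_{i\ne j}Q_{ij}\varepsilon_i\widetilde\varepsilon_j|>x)$ with an absolute constant $C$ [de la Pe\~na and Montgomery-Smith (1995)].
\item[(R6)] A nonnegative cosine polynomial of degree at most $N$ equals $|\widehat f|^2$ for a real sequence $f$ supported on $\{0,\dots,N\}$ (Fej\'er--Riesz). If $R$ is a power of two, there are signs $\rho_1,\dots,\rho_R$ with $\sup_\omega|\widehat\rho(\omega)|\le\sqrt{2R}$ (Rudin--Shapiro).
\end{itemize}

\subsection{Preliminary Lemmas}

Let $w(x)=\cos(\frac\pi2\log_2x)$ on $[1/2,2]$ and $w=0$ elsewhere. Define the profile
\[
g(x)=0\ \ (x\le0),\qquad g(x)=1\ \ (0<x\le1),\qquad g(x)=w(x)^2\ \ (x>1).
\]
The function $g-\mathbf 1_{(0,\infty)}$ has Lipschitz constant below $3$ and oscillation $1$. It is therefore $\kappa$-H\"older with constant $3$.

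The first lemma imitates Gaussian noise of variance $d\,g(t/n)$ by a sequence with a uniformly small Fourier transform. Using the Gaussian noise itself would cost a logarithmic factor.

\begin{lem}\label{lem:burst}
Fix an integer $q\ge2$. There is $C_q$ such that, for every power of two $n$ and every $0<d\le1/2$, there is a symmetric random vector $\mu=(\mu_1,\dots,\mu_{2n})$ with finitely many values and the following properties.

(i) $\sup_\omega|\widehat\mu(\omega)|^2\le C_qnd$ surely.

(ii) $\P(\max_t|\mu_t|>1)\le4n\exp(-1/(C_qd))$.

(iii) Let the $Z_t$ be independent of each other and of $\mu$. The total variation distance between the laws of $(Z_t+\mu_t)_{t\le2n}$ and $(\sqrt{1+d\,g(t/n)}\,Z_t)_{t\le2n}$ is at most $C_q\sqrt n\,d^{q}$.
\end{lem}

\begin{proof}
Write $n=2^J$ and $\mathrm{cas}=\cos+\sin$. For $0\le j\le J$, put $n_j=2^{j+1}$, $w_j(t)=w(2^{-j}t)$ and
\[
\psi_{jl}(t)=n_j^{-1/2}\,w_j(t)\,\mathrm{cas}(2\pi lt/n_j),\qquad0\le l<n_j,\quad t\in\mathbb Z.
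\]
There are fewer than $4n$ such sequences. The support of $w_j$ lies in $(0,n_j)$, and $\mathrm{cas}\,x\ \mathrm{cas}\,y=\cos(x-y)+\sin(x+y)$. Hence
\[
\sum_l\psi_{jl}(t)\psi_{jl}(t')=w_j(t)^2\,\mathbf 1\{t=t'\}.
\]
Moreover $w(x)^2+w(x/2)^2=1$ on $[1,2]$, so $\sum_jw_j(t)^2=g(t/n)$ for integer $t$. The matrix $\Psi$ with columns $(\psi_{jl}(t))_{1\le t\le2n}$ thus satisfies
\begin{equation}\label{eq:frame}
\Psi\Psi'=\mathrm{diag}\bigl(g(t/n)\bigr)\preceq I .
\end{equation}
Let $G=(G_{jl})$ have i.i.d.\ entries drawn from the $q$-point Gauss--Hermite quadrature law. This law is symmetric and bounded, and its first $2q-1$ moments are those of $Z$. Set $\mu=\sqrt d\,\Psi G$.

(i) The function $w$ is Lipschitz and $w'$ has bounded variation. The absolute second differences of $w_j$ therefore sum to at most $C/n_j$. Summation by parts gives
\[
|\widehat w_j(\omega)|\le C\min\{n_j,\ 1/(n_j\omega^2)\},\qquad|\omega|\le\pi .
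\]
It follows that $\sum_l|\widehat w_j(\omega\pm2\pi l/n_j)|\le Cn_j$ for all $\omega$, and so $\sum_l|\widehat\psi_{jl}(\omega)|\le C\sqrt{n_j}$. The sum over $j$ is at most $C\sqrt n$. Since the $G_{jl}$ are bounded, (i) follows.

(ii) By \eqref{eq:frame} the rows of $\Psi$ have norm at most one. Apply Hoeffding's inequality and a union bound.

(iii) Let $\phi$, $f_1$ and $f_2$ be the densities of $Z$, $Z+\sqrt d\,G_{00}$ and $\sqrt{1+d}\,Z$. Expansion in Hermite polynomials gives
\[
\int\frac{(f_1-f_2)^2}{\phi}=\sum_{r\ge2q}\frac{d^r(\E G_{00}^r-\E Z^r)^2}{r!}\le C_qd^{2q},
\]
because $G_{00}$ is bounded and $(\E Z^r)^2\le r!$. As $f_2\ge\phi/\sqrt{1+d}$, the chi-square divergence of $f_1$ from $f_2$ is at most $C_qd^{2q}$, and so is the Kullback--Leibler divergence. By Pinsker's inequality, products of fewer than $4n$ copies of $f_1$ and of $f_2$ are within $C_q\sqrt n\,d^q$ in total variation. Apply to both products the random map $y\mapsto\Psi y+(I-\Psi\Psi')^{1/2}\mathbf Z$, where $\mathbf Z$ is an independent standard normal vector. By \eqref{eq:frame} the images are the two laws in (iii). The map cannot increase total variation distance.
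\end{proof}

Let $\lambda_n$ denote the operator norm of the covariance matrix of $(\xi_1,\dots,\xi_n)$.

\begin{lem}\label{lem:quad}
Let $\xi\in\Lall$, $\lambda_n\le\Lambda$ and $\Gamma\le\sigma_+^2$. There are $c,C>0$, depending only on $p$, $M$, $\Lambda$ and $\sigma_+$, such that
\[
\P\bigl(n|B_b-\E B_b|>x\bigr)\le C\bigl(nx^{-p/2}+e^{-cx^2/n}\bigr),\qquad0<x\le n .
\]
\end{lem}

\begin{proof}
After rescaling we may assume $\sigma_k\le1$. We may also assume $x\ge1$. Write $nB_b=\varepsilon'Q\varepsilon$, where $Q=P'P$ and $P=(\sigma_ka_{k-j})_{k\in I_b,\,j\in\mathbb Z}$. Then
\[
\|Q\|\le\Lambda,\qquad0\le Q_{jj}\le1,\qquad\mathrm{tr}\,Q\le n .
\]
These bounds persist if columns of $P$ are deleted. By passing to a limit in $L^1$, it suffices to treat finitely many columns.

Split $\varepsilon'Q\varepsilon$ into $U_1=\sum_jQ_{jj}\varepsilon_j^2$ and $U_2=\sum_{i\ne j}Q_{ij}\varepsilon_i\varepsilon_j$. By (R1) with $r=p/2$,
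\begin{equation}\label{eq:diag}
\P(|U_1-\E U_1|>x)\le Cnx^{-p/2}+2e^{-cx^2/n}.
\end{equation}
For $U_2$, use (R5) and put $y_i=\sum_{j\ne i}Q_{ij}\widetilde\varepsilon_j$. By (R4), $\E|y_i|^p\le C((Q^2)_{ii})^{p/2}\le CQ_{ii}$. Applying (R1) with $r=p$ conditionally on $\widetilde\varepsilon$ gives
\begin{equation}\label{eq:off}
\P(|U_2|>x)\le Cnx^{-p}+Ce^{-cx^2/n}+C\,\P\bigl(|y|^2>(6\Lambda+4)n\bigr).
\end{equation}
Let $\widetilde U_1$ and $\widetilde U_2$ be the two forms evaluated at $\widetilde\varepsilon$. Then
\[
|y|^2\le2|Q\widetilde\varepsilon|^2+2\sum_jQ_{jj}^2\widetilde\varepsilon_j^2\le2\Lambda(\widetilde U_1+\widetilde U_2)+2\widetilde U_1 .
\]
The last event in \eqref{eq:off} therefore requires $\widetilde U_1>2n$ or $\widetilde U_2>n$. By \eqref{eq:diag}, the first has probability at most $Cn^{1-p/2}+2e^{-cn}$. Two applications of (R4) give $\|U_2\|_p\le C\|Q\|_F\le C\sqrt n$, so the second has probability at most $Cn^{-p/2}$. Since $1\le x\le n$, every term is within the stated bound.
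\end{proof}

\begin{lem}\label{lem:F}
Let $n=\lceil Td_T^{1/\kappa}\rceil$ and $r=\min(p,3)$. For all large $T$:

(i) if $\Gamma\in\mathcal H_0$, $\xi\in\Lall$ and $A_0>0$, then $\P(F\le A_0)\le C(A_0/\lambda_n)^{1/2}+C\lambda_n^{1-r/2}$;

(ii) if $\Gamma\le\sigma_+^2$ and $\xi\in\Ls$, then $\E\sqrt F\le C$.
\end{lem}

\begin{proof}
(i) Let $\nu$ be the spectral probability measure of $\xi$, and put
\[
f_l=\frac1n\E\Bigl|\sum_{k=1}^n\xi_ke^{\mathrm{i}k\omega_l}\Bigr|^2=\int\frac{\sin^2(n(\omega-\omega_l)/2)}{n\sin^2((\omega-\omega_l)/2)}\,\nu(d\omega).
\]
On the arc $J_l=\{|\omega-\omega_l|\le\pi/n\}$ the integrand is at least $4n/\pi^2$. Hence $\nu(J_l)\le\pi^2f_l/(4n)$. For a unit vector $y\in\mathbb R^n$ and $h=|\widehat y|^2$, the usual large sieve argument gives
\[
\sum_l\max_{J_l}h\le\frac n{2\pi}\int_{-\pi}^\pi h+\int_{-\pi}^\pi|h'|\le n+4\pi n .
\]
The arcs cover the circle, so $\int h\,d\nu\le C\max_lf_l$. Maximizing over $y$, we find an $l$ with $f_l\ge c\lambda_n$.

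Under $\mathcal H_0$, the oscillation of $\sigma_k$ on a block tends to zero uniformly. For every $b$ and large $T$,
\[
\|S_b(\omega_l)\|_2\ge\sigma_-\sqrt{f_l}-o(1)\sqrt{\lambda_n}\ge c\sqrt{\lambda_n}.
\]
Either the real or the imaginary part of $S_b(\omega_l)$ is therefore a sum $\sum_jy_j\varepsilon_j$ with $\sum_jy_j^2\ge c\lambda_n$. By the Cauchy--Schwarz inequality and $\sum a_j^2=1$, we have $|y_j|\le\sigma_+$. Now (R3) yields
\[
\P\bigl(|S_b(\omega_l)|^2\le2A_0\bigr)\le C(A_0/\lambda_n)^{1/2}+C\lambda_n^{1-r/2}.
\]
If $F\le A_0$, this event occurs for at least half of the blocks. Markov's inequality for the number of such blocks proves (i).

(ii) The map $e\mapsto\sqrt{F(e)}$ is a seminorm. By the triangle inequality over the filter coefficients, followed by Gaussian symmetrization,
\[
\E\sqrt{F(e)}\le\Lambda_0^{1/2}\,\E\sqrt{F((\sigma_k\varepsilon_k)_k)}\le C\,\E\sqrt{F((\sigma_k\varepsilon_kZ_k)_k)} .
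\]
Condition on $\varepsilon$ and let $V_b=n^{-1}\sum_{k\in I_b}\sigma_k^2\varepsilon_k^2$. The last seminorm is a maximum of $n$ functions of $(Z_k)$. Each has mean at most $(m^{-1}\sum_bV_b)^{1/2}$ and Lipschitz constant at most $(\max_bV_b/m)^{1/2}$. Also $\E\max_bV_b^{1/2}\le\sigma_+Mm^{1/p}$. Gaussian concentration gives
\[
\E\sqrt F\le C+C\sqrt{\log T}\,m^{1/p-1/2}.
\]
This is bounded because $m$ grows at least as a positive power of $T$.
\end{proof}

\subsection{Proofs of Section \ref{sec:lin}}

\subsubsection{Proof of Theorem \ref{thm:lower}}

For a power of two $n=o(T)$ and an integer $\tau\in[0.1T,0.9T]$, define
\[
d=\frac K3\Bigl(\frac nT\Bigr)^\kappa,\qquad\Gamma_\tau(t)=1+d\,g\Bigl(\frac{Tt-\tau}n\Bigr).
\]
For large $T$ we have $\Gamma_\tau\in\mathcal H_1(d)$ and $\tau+2n\le T$. Let $P_\tau$ be the law of the sample under $(\Gamma_\tau,\xi^0)$.

\medskip\noindent\emph{The case $p\ge4+2/\kappa$.} Here the bound is that of Bibinger, Jirak and Vetter (2017), and we recall the standard argument. Choose $n$ of order $(T^{2\kappa}\log T)^{1/(2\kappa+1)}$ with $nd^2\le\frac14\log(T/n)$. Then $d\ge cd_T$. Let $P_0$ be the law under $(1,\xi^0)$, and let $\tau$ range over a grid of spacing $2n$. Under $P_0$ the likelihood ratios $dP_\tau/dP_0$ are independent with mean one. Their second moment is
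\[
\prod_{t\le2n}\bigl(1-d^2g(t/n)^2\bigr)^{-1/2}\le e^{2nd^2}\le(T/n)^{1/2}.
\]
There are at least $cT/n$ of them, so their average tends to one in $L^2(P_0)$. Hence $\min_\tau\int\varphi_T\,dP_\tau\le\int\varphi_T\,dP_0+o(1)$.

\medskip\noindent\emph{The case $p<4+2/\kappa$.} Fix $q\ge2$ with $Td_T^{2q}\to0$, and let $s=(M-\|Z\|_p)T^{1/p}$. Let $n$ be the largest power of two with $C_qnd\le s^2$. Then $n^{1+\kappa}$ is of order $T^{\kappa+2/p}$, so $n=o(T)$ and $d$ is of order $d_T$. Draw $\mu$ from Lemma \ref{lem:burst} and extend it by zero.

\emph{Step 1: a null process for each value of $\mu$.} Put $b=\mu/s$, so that $|\widehat b|\le1$. By (R6) there is a real $f$ supported on $\{0,\dots,2n\}$ with
\begin{equation}\label{eq:fr}
|\widehat b|^2+|\widehat f|^2=1 .
\end{equation}
Let $\zeta_j=Z_j+sU_j$, where all variables are independent and $U_j$ equals $1$, $-1$ and $0$ with probabilities $1/(2T)$, $1/(2T)$ and $1-1/T$. Then $v=\Var\,\zeta_0=1+s^2/T\to1$ and $\|\zeta_0\|_p\le M$. For a power of two $R$ and the signs in (R6), set
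\begin{equation}\label{eq:null}
e_k=(b*\zeta)_k+(f*Y)_k,\qquad Y_j=(vR)^{-1/2}\sum_{i=1}^R\rho_i\,\zeta_{j-2iT}.
\end{equation}
This is a finite moving average of the standardized innovations $\varepsilon_j=\zeta_j/\sqrt v$. Since $2n<T$, the $R+1$ pieces of its filter have disjoint supports. Its variance is therefore $\gamma=v|b|^2+|f|^2\in[1,v]$. Its gain with respect to $\varepsilon$ is at most
\[
\sqrt v\,|\widehat b|+\sqrt2\,|\widehat f|\le\sqrt{v+2}\le2
\]
for large $T$. Hence \eqref{eq:null} is a null model, with $\Gamma\equiv\gamma$ and $\xi=e/\sqrt\gamma\in\Lb$.

\emph{Step 2: choice of $R$.} The sample $e_1,\dots,e_T$ depends on $\zeta_j$ and $Y_j$ for $1-2n\le j\le T$. These variables involve disjoint sets of innovations and are thus independent. Each $Y_j$ is the sum of a $N(0,1/v)$ variable and an independent variable that converges weakly to $N(0,1-1/v)$ as $R\to\infty$ with $T$ fixed. By Scheff\'e's lemma, $Y_j$ converges to $N(0,1)$ in total variation. Choose $R\ge s^6$ so large that these $Y_j$ are jointly within $1/T$ of i.i.d.\ standard normals. This choice does not depend on $\mu$.

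If the $Y_j$ are replaced by such normals, \eqref{eq:fr} shows that $b*Z+f*Y$ is Gaussian white noise independent of $U$. So the law of the sample is within $1/T$ in total variation of the law of
\begin{equation}\label{eq:shot}
\xi_k^0+\sum_{j=1-2n}^TU_j\,\mu_{k-j},\qquad k=1,\dots,T,
\end{equation}
with $\xi^0$ independent of $U$.

\emph{Step 3: moments of the errors.} Call $\mu$ good if $\max_t|\mu_t|\le1$. By Lemma \ref{lem:burst}(ii), this has probability $1-o(1)$. Let $\mu$ be good and $r\ge3$. The $r$th absolute powers of the coefficients of $\zeta$ in \eqref{eq:null} sum to at most $\min\{1,\ 2ns^{-r}+R^{1-r/2}\}$. Also $\E|\zeta_0|^r\le C_r(1+s^r/T)$. By (R2) and $R\ge s^6\ge1$,
\[
\E|\xi_0|^r\le C_r\bigl(1+2n/T+s^rR^{1-r/2}\bigr)\le3C_r .
\]
Each good $\mu$ thus gives a member of the restricted null class in the theorem.

\emph{Step 4: comparison.} Let $\mathcal E$ be the event that exactly one $U_\tau$ in \eqref{eq:shot} is nonzero and that $\tau\in[0.1T,0.9T]$. Then $\P(\mathcal E)\to0.8\exp(-1)>1/4$. Condition on $\mathcal E$, $\tau$ and $U_\tau$, and average over $\mu$. By the symmetry of $\mu$ and Lemma \ref{lem:burst}(iii), the law of \eqref{eq:shot} is within $C_q\sqrt n\,d^q=o(1)$ of $P_\tau$.

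Let $\alpha_T$ be the size of $\varphi_T$ over the restricted class. Averaging its rejection probability under \eqref{eq:null} over $\mu$ gives
\[
\alpha_T+o(1)\ \ge\ \P(\mathcal E)\,\min_\tau\int\varphi_T\,dP_\tau .
\]
This proves the theorem. \hfill$\square$

\subsubsection{Proof of Theorem \ref{thm:upper}}

By Lemma \ref{lem:F}(ii), choose $A_0$ such that $\P(F>A_0)\le\alpha/2$ whenever $\xi\in\Ls$. By Lemma \ref{lem:F}(i), choose $\Lambda\ge\Lambda_0$ such that $\P(F\le A_0)\le\alpha$ whenever $\Gamma\in\mathcal H_0$, $\xi\in\Lall$ and $\lambda_n>\Lambda$.

The definitions of $n$ and $d_T$ give $nd_T\ge T^{2/p}$ and $nd_T^2\ge\log T$. For large $T$ they also give $(n/T)^\kappa\le2d_T$. If $\lambda_n\le\Lambda$, Lemma \ref{lem:quad} with $x=A_1nd_T$ and a union bound show that
\begin{equation}\label{eq:union}
\P\bigl(\max_b|B_b-\E B_b|>A_1d_T\bigr)\le C\bigl(A_1^{-p/2}+T^{1-cA_1^2}\bigr)\le\alpha/2
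\end{equation}
for a large constant $A_1$ and all large $T$. Set $A=2A_1+2K$.

Under $\mathcal H_0$ we have $|\E D_b|\le2Kd_T$. By \eqref{eq:union}, $\P(D_{\max}>Ad_T)\le\alpha/2$ when $\lambda_n\le\Lambda$. This covers $\Lb$, on which $\lambda_n\le\Lambda_0$. When $\lambda_n>\Lambda$, the second test rejects with probability at most $\P(F\le A_0)\le\alpha$. Both size claims follow.

Under $\mathcal H_1(d)$, let $I_b$ contain $\lfloor Tt_0\rfloor$. For large $T$ its two neighbors exist and lie on opposite sides of the break. Hence $|\E B_{b+1}-\E B_{b-1}|\ge d-4Kd_T$. Outside the event in \eqref{eq:union},
\[
D_{\max}\ge\tfrac12(d-4Kd_T)-2A_1d_T,
\]
which exceeds $Ad_T$ when $d\ge Cd_T$ and $C$ is large. Together with the choice of $A_0$, this proves both power claims. \hfill$\square$

\subsection{Proofs of Section \ref{sec:gauss}}

\subsubsection{Proof of Theorem \ref{thm:ineq}}

\emph{Step 1: an endpoint inequality.} Let
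\[
V_-=\frac1{t-1/2}\Bigl(\sum_{s<t}X_s^2+\tfrac12X_t^2\Bigr).
\]
We claim that $\E\exp(uX_t-u^2V_-/2)\le1$. The expression depends only on the sequence $uX$. After multiplying $X$ by a constant we may therefore assume $u=(t-1/2)^{1/2}$.

Let $\mathbb Q_s$ be the probability with density proportional to $\exp(-\frac12\sum_{1\le j<s}X_j^2)$ with respect to $\P$. Under $\mathbb Q_s$ the sequence $X$ is centered Gaussian. Let $\pi_s$ be the variance of $X_s$ under $\mathbb Q_s$. If the $Z_j$ are i.i.d.\ and independent of $X$, then $\mathbb Q_s$ gives the conditional law of $X$ when $X_j+Z_j=0$ for $1\le j<s$. Thus $\pi_s$ is the mean squared error in predicting $X_s$ from $s-1$ noisy lagged values. By stationarity, $\pi_1\ge\pi_2\ge\cdots$.

Integrating one factor at a time gives the usual prediction error decomposition [cf.\ Duncan (1970) for its continuous-time form],
\[
\E\exp\Bigl(-\tfrac12\sum_{s<t}X_s^2\Bigr)=\prod_{s<t}(1+\pi_s)^{-1/2}\le(1+\pi_t)^{-(t-1)/2}.
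\]
A one-dimensional Gaussian integral gives
\[
\E_{\mathbb Q_t}\exp\bigl(uX_t-\tfrac14X_t^2\bigr)=(1+\pi_t/2)^{-1/2}\exp\Bigl(\frac{u^2\pi_t}{2(1+\pi_t/2)}\Bigr).
\]
Multiplying the two displays and writing $x=\pi_t$, we obtain
\begin{align*}
2\log\E\exp(uX_t-u^2V_-/2)\le{}&(t-1)\Bigl[\frac x{1+x/2}-\log(1+x)\Bigr]\\
&+\Bigl[\frac{x/2}{1+x/2}-\log(1+x/2)\Bigr].
\end{align*}
Both brackets vanish at $x=0$ and are nonincreasing on $[0,\infty)$. The claim follows.

\emph{Step 2: proof of \eqref{eq:exp}.} The reversed segment $X_m,\dots,X_1$ has the same law as the original. Step 1 therefore also holds with
\[
V_+=\frac1{m-t+1/2}\Bigl(\tfrac12X_t^2+\sum_{s>t}X_s^2\Bigr)
\]
in place of $V_-$. Since $mV=(t-\frac12)V_-+(m-t+\frac12)V_+$, the variable $V$ is a convex combination of $V_-$ and $V_+$. Convexity of the exponential gives \eqref{eq:exp}.

\emph{Step 3: proof of \eqref{eq:tail}.} The event $\mathcal C=\{X_t>z\sqrt V\}$ is a convex set in $(X_1,\dots,X_m)$. Assume $\P(\mathcal C)>0$. Gaussian measures are log-concave, so the function $h(y)=\P(X_t>y\mid\mathcal C)$ is log-concave. It is continuous with $h(0)=1$. Choose $y_0>0$ with $h(y_0)=1/2$. Then $h(2y_0)\le h(y_0)^2=1/4$, and
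\[
\P(y_0<X_t\le2y_0\mid\mathcal C)\ge1/4 .
\]
On $\mathcal C$ we have $V\le X_t^2/z^2$. For $u=z^2x$ this gives
\[
uX_t-u^2V/2\ge\tfrac12z^2-\tfrac12z^2(xX_t-1)^2 .
\]
We average \eqref{eq:exp} over $x$ uniform on $[0,2/y_0]$. If $y_0<X_t\le2y_0$ and $z\ge1$, then
\[
\frac{y_0}2\int_0^{2/y_0}e^{-z^2(xX_t-1)^2/2}\,dx\ \ge\ \frac1{4z}\int_{-1}^1e^{-r^2/2}\,dr\ \ge\ \frac{1.7}{4z}.
\]
Hence $1\ge1.7\,\P(\mathcal C)\,e^{z^2/2}/(16z)$, which implies $\P(\mathcal C)\le10ze^{-z^2/2}$. Symmetry gives \eqref{eq:tail}. \hfill$\square$

\subsubsection{Proof of Corollary \ref{cor:gl}}

The variables $X_b=D_b-\E D_b$, $b<m$, form a stationary Gaussian segment, and $|\E D_b|\le\delta_0=K(n/T)^\kappa$. Their root mean square $\sqrt V$ is at most $\widehat\nu+\delta_0$. The event in (i) thus implies $\max_b|X_b|>z\sqrt V$. Now apply \eqref{eq:tail} and a union bound.

For constant $\Gamma$ we may take $\delta_0=0$, and the bound tends to zero at $z=\sqrt{2\log m}+\epsilon$. For i.i.d.\ $\eta$, rescale so that $\Var\,D_b=1$. Then $\widehat\nu=1+O_\P(m^{-1/2})$. The $D_b$ with odd $b$ are independent, so $D_{\max}\ge\sqrt{2\log m}-o_\P(1)$. \hfill$\square$

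\subsubsection{Proof of Proposition \ref{prop:ex}}

The autocorrelations are $r_j=n^{-3/2}(n-|j|)_+$ for $j\ne0$, so $\sum_{j\in\mathbb Z}r_j^2\le3$. Hence $\Var\,B_b\le6/n$ and $\Var(\sqrt nD_b)\le24$. Since $\E D_b=0$, it follows that $\sqrt n\,\widehat\nu=O_\P(1)$.

The variable $\sqrt nD_b$ is a quadratic form in $(Z,\widetilde Z)$. At the unit vector $Z=0$, $\widetilde Z=n^{-1/2}\mathbf 1_{I_{b+1}}$, it takes the value $n^{-3}\sum_{j\le n}j^2\ge1/3$. Diagonalizing, we can write $\sqrt nD_b=\lambda(Z_*^2-1)+Y$, where $\lambda\ge1/3$ and $Y$ is centered, independent of $Z_*$, and has variance at most $24$. Chebyshev's inequality gives $\P(Y\ge-7)\ge1/2$. Therefore
\[
\P\bigl(\sqrt nD_b\ge\tfrac12\log m\bigr)\ge\tfrac12\,\P\bigl(Z_*^2\ge\tfrac32\log m+22\bigr)=m^{-3/4+o(1)}.
\]
The variables $D_1,D_4,D_7,\dots$ are independent. Hence $\sqrt nD_{\max}\ge\frac12\log m$ with probability tending to one, and the claim follows. \hfill$\square$

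\subsubsection{Proof of Theorem \ref{thm:gq}}

(i) Fix $s$ and put $x_k=\sigma_s\xi_k$. Define $\mathbf x_i$, $N_s^*$ and $W_s^*$ from $x$ in the way that $\mathbf e_i$, $N_s$ and $W_s$ are defined from $e$. Let $H=(2n+1)^{-1}\sum_{|i-s|\le n}\mathbf x_i\mathbf x_i'$. For each $y\in\mathbb R^n$ the sequence $(y'\mathbf x_i)_i$ is centered, stationary and Gaussian. By \eqref{eq:exp},
\[
\E\exp\bigl(y'\mathbf x_s-\tfrac12y'Hy\bigr)\le1 .
\]
Integrating over $y\sim N(0,\theta I)$ gives
\[
\E\Bigl[\det(I+\theta H)^{-1/2}\exp\bigl(\tfrac\theta2\,\mathbf x_s'(I+\theta H)^{-1}\mathbf x_s\bigr)\Bigr]\le1 .
\]
Since $\log\det(I+\theta H)\le\theta\,\mathrm{tr}H$ and $(I+\theta H)^{-1}\succeq I-\theta H$, we obtain
\begin{equation}\label{eq:evalue}
\E\exp\bigl(\tfrac12(\theta N_s^*-\theta^2W_s^*)\bigr)\le1 .
\end{equation}

For $s-n<k\le s+2n$ we have $x_k=(\sigma_s/\sigma_k)e_k$ and $|\sigma_s^2/\sigma_k^2-1|\le\delta$. For $k$ and $l$ in this range it follows that $|x_kx_l-e_ke_l|\le\delta|e_ke_l|$. The statistic $N_s$ is a combination of the $e_k^2$ with weights in $[-1,1]$, and $|\mathbf e_s||\mathbf e_i|\le E_s$. Hence
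\[
N_s^*\ge N_s-\delta E_s,\qquad\sqrt{W_s^*}\le\sqrt{W_s}+\delta E_s .
\]
By \eqref{eq:evalue} and Markov's inequality, the term with index $s$ in \eqref{eq:test} reaches the threshold with probability at most $\alpha/T$. A union bound proves (i).

(ii) Let $\tau=\lfloor Tt_0\rfloor$. Take $s=\tau$ if $\Delta>0$ and $s=\tau-n$ if $\Delta<0$. For large $T$ this index is admissible, and $\mathbf e_s$ is the block next to the break on its high side. The jump contributes $|\Delta|(2n+1)^{-1}\sum_{j\le n}j\ge nd/4$ to $\E N_s$. The continuous part contributes at most $nK(3n/T)^\kappa\le C\sqrt n$ in absolute value. Also $\delta\,\E E_s\le C\sqrt n$.

For symmetric $Q$, Gaussianity gives $\Var(e'Qe)\le2\sigma_+^4\Lambda_0^2\|Q\|_F^2$. Thus $\Var\,N_s\le Cn$ and $\Var(\mathbf e_s'\mathbf e_i)\le Cn$. If $r_j$ are the autocorrelations of $\xi$, then $|\E\,\mathbf e_s'\mathbf e_i|\le\sigma_+^2n|r_{i-s}|$ and $\sum_{|j|\le n}r_j^2\le\Lambda_0^2$. Hence $\E W_s\le Cn$.

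Write $\ell=\log(T/\alpha)\ge1$. By the inequalities of Chebyshev and Markov, there is $C_\beta$ such that, with probability at least $1-\beta$,
\[
N_s-\delta E_s\ge nd/4-C_\beta\sqrt n,\qquad\bigl(\sqrt{W_s}+\delta E_s\bigr)^2\le C_\beta n .
\]
On this event the left side of \eqref{eq:test} is at least $d\sqrt{n\ell}/4-2C_\beta\ell$. This is at least $2\ell$ when $d\ge8(1+C_\beta)\sqrt{\ell/n}$, which proves (ii). \hfill$\square$

\end{document}
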